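# The Exact Download Rate of Two-Database Symmetric Private Information Retrieval at Upload Cost 2(K−2)

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the tradeoff between upload cost $U$ and download cost $D$ in symmetric private information retrieval (SPIR) of one out of $K$ messages of $L$ symbols from two databases, with zero error, perfect privacy and worst-case costs. The optimal download $D=2L$ is attained with $U=2(K-1)$ bits. We determine the optimal rate at $U=2(K-2)$, where each database has half as many possible queries, for every $K\ge4$. Let $\kappa=2\lfloor K/2\rfloor$. At this upload, every scheme, linear or not, downloads at least $(2+\frac{2}{\kappa-2})L$ symbols and uses at least $(1+\frac{2}{\kappa-2})L$ symbols of common randomness. An explicit scheme meets both bounds over every finite field whenever $\kappa-2$ divides $L$. For even $K$, this is a corner point of the upload-download region. We also show that, for long messages, the optimal $D/L$ is $2+(2+o(1))/K$ throughout $2(K-2)\le U<2(K-1)$, and we determine the entire region for $K=4$ and even $L$.

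## I. Introduction

In symmetric private information retrieval (SPIR) [1], a user retrieves one of $K$ messages from replicated, non-colluding databases. No database may learn which message is retrieved, and the user may learn nothing about the other messages. We consider two databases and messages of $L$ symbols.

The smallest possible download is $D=2L$ [2], and the smallest possible upload is $U=2\log_2K$ bits [3]. Download $2L$ is attained with $U=2(K-1)$ by sending an even subset of the messages to one database and an odd subset to the other; see [4] for this device in PIR and [5] for SPIR with $K=3$.

Wang and Ulukus [6] asked how the two costs trade off. They represented a scheme by a colored bipartite graph and found the whole region for $K=3$, with corner points $(2\log_23,\,3L)$ and $(4,\,2L)$. For larger $K$ they gave a construction that doubles both $K$ and $D$. Their subsequent work on random SPIR [7] gives the optimal download $3L$ for $K=4$ with four queries per database. To our knowledge, no exact point with $U<2(K-1)$ was known for any $K\ge5$ with general $L$. A separate line of work obtains total communication $K^{o(1)}$ for one-bit messages [8], [9]; those protocols do not aim at download close to $2L$.

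In this paper, we determine an exact point for every $K\ge4$. With $\kappa=2\lfloor K/2\rfloor$ and $L$ a multiple of $\kappa-2$, the optimal download at $U=2(K-2)$ is

$$D=\Big(2+\frac{2}{\kappa-2}\Big)L .$$

Our scheme identifies antipodal vertices of a hypercube of queries. The matching converse is a sphere-packing bound that applies to all schemes and contains the $K=3$ converse of [6] as a special case. We then show that the other uploads in $[2(K-2),\,2(K-1))$ give asymptotically no improvement on the excess download $D-2L$, whereas a fixed decrease of the upload below $2(K-2)$ increases the excess by a constant factor.

Several ideas come from earlier work. The colored graph is that of [6]. Following the overlap of noise along a path is the approach of Li and Sun to conditional disclosure of secrets [10], [11]; we carry it out with Rokhlin's entropy metric [12]. The hypercube underlies the lower bound for linear two-query locally decodable codes in [13]. The proof of Theorem 5 uses a union bound in the style of self-correction [14].

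## II. Problem Formulation

### A. Symmetric Private Information Retrieval

Both databases store independent messages $W=(W_1,\dots,W_K)$, each uniform on $\mathbb F_q^L$, and share common randomness $\mathcal R$. The user has private randomness $\mathcal F$. The variables $W,\mathcal R,\mathcal F$ are independent. Entropies are in $q$-ary units, and $W_{\bar k}$ denotes all messages except $W_k$.

To retrieve $W_k$, the user computes queries $Q_1^{[k]},Q_2^{[k]}$ from $k$ and $\mathcal F$. Database $n$ returns a function $A_n^{[k]}$ of $(Q_n^{[k]},W,\mathcal R)$. As in [2], [6], the user follows the protocol, and for all $k,k'$ and $n$ we require

$$\text{[reliability]}\qquad H(W_k\mid \mathcal F,A_1^{[k]},A_2^{[k]})=0, \tag{1}$$

$$\text{[user privacy]}\qquad Q_n^{[k]}\sim Q_n^{[k']}, \tag{2}$$

$$\text{[database privacy]}\qquad I(W_{\bar k};\mathcal F,A_1^{[k]},A_2^{[k]})=0. \tag{3}$$

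Let $M_n$ be the number of queries that database $n$ receives with positive probability. The queries need not be uniform. The upload cost is $U=\log_2M_1+\log_2M_2$ bits. The download cost $D$ is the total number of symbols in the two answers, in the worst case over query pairs; each query fixes the length of its answer. We write

$$M=\min\{M_1,M_2\}\le 2^{U/2},\qquad \Delta=\min\{D-2L,\ H(\mathcal R)-L\}.$$

A lower bound on $\Delta$ therefore bounds both the download and the common randomness.

### B. The Colored Query Graph

The vertices of the query graph are the possible queries to the two databases. Two vertices are joined by an edge of color $k$ if they are sent together with positive probability when $W_k$ is desired. The graph is bipartite, and by (2) every vertex meets every color.

Let $X_v$ be the answer to query $v$, viewed as a function of $(W,\mathcal R)$, and put $h_v=H(X_v)$. Given the queries, $\mathcal F$ is independent of $(W,\mathcal R)$. Hence (1) and (3) imply that every edge $uv$ of color $k$ satisfies

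$$H(W_k\mid X_u,X_v)=0,\qquad I(W_{\bar k};X_u,X_v,W_k)=0,\qquad h_u+h_v\le D. \tag{4}$$

For a vertex $v$, an edge of color 2 gives $I(X_v;W_1)=0$, and an edge of color 1 gives $I(X_v;W_{\bar1}\mid W_1)=0$. Thus

$$I(X_v;W)=0\quad\text{for every vertex } v. \tag{5}$$

On an edge $uv$ of color $k$ we then have $L=I(W_k;X_v\mid X_u)\le h_v$. So $h_v\ge L$ for all $v$.

For $T\subseteq[K]$, let $E(v,T)$ be the set of endpoints of walks that start at $v$, use each color of $T$ exactly once in any order, and use no other color. This set is never empty. Finally, define

$$B(K,m)=\sum_{i=0}^{m}\binom{K-1}{i}.$$

By Pascal's rule, $B(K,m)$ counts the sets $T\subseteq[K]$ with $|T|\le m$ and $|T|\equiv m\pmod 2$.

## III. Main Results

We first prove a general converse and then give a general scheme. Section IV shows where they meet.

**Lemma 1.** *If the query graph has a closed walk of length $\ell$ on which two different colors each occur exactly once, then $(\ell-2)\Delta\ge2L$.*

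**Proof.** For vertices $u,v$ and a color $j$, define

$$d(u,v)=H(X_u\mid X_v,W)+H(X_v\mid X_u,W),$$

$$d_j(u,v)=H(X_u\mid X_v,W_{\bar j})+H(X_v\mid X_u,W_{\bar j}).$$

Both satisfy the triangle inequality, because $H(X\mid Z,C)\le H(X\mid Y,C)+H(Y\mid Z,C)$. By (5),

$$d(u,v)=2H(X_u,X_v\mid W)-h_u-h_v,\qquad d_j(u,v)=d(u,v)+2I(X_u,X_v;W_j\mid W_{\bar j}).$$

Let $e=uv$ be an edge of color $k$. By (4), the last mutual information is $L$ if $j=k$ and $0$ otherwise. Therefore

$$d_k(e)=d(e)+2L,\qquad d_j(e)=d(e)\quad(j\ne k). \tag{6}$$

Put $\eta=H(X_u,X_v\mid W)$. By (4), $I(X_u,X_v;W)=L$, so

$$\eta+L=H(X_u,X_v)\le h_u+h_v\le D.$$

Also $\eta\le H(\mathcal R)$, since the answers are functions of $(W,\mathcal R)$. Consequently,

$$0\le d(e)=2\eta-h_u-h_v\le\eta-L\le\Delta. \tag{7}$$

Now let $e$ and $e'$ be the edges of the closed walk whose colors $k$ and $k'$ occur only once. The rest of the walk joins the two ends of $e$ and avoids color $k$. The triangle inequality for $d_k$, with (6) and (7), gives

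$$d(e)+2L\le d(e')+(\ell-2)\Delta.$$

The same argument with $d_{k'}$ gives

$$d(e')+2L\le d(e)+(\ell-2)\Delta.$$

Adding the two inequalities proves the lemma. ∎

**Lemma 2.** *Let $m\ge2$ and suppose $\Delta<L/(m-1)$. If $T\ne T'$ have sizes of equal parity, both at most $m$, then $E(v,T)\cap E(v,T')=\emptyset$ for every vertex $v$.*

**Proof.** A common endpoint gives a closed walk of length at most $2m$. Each color in the symmetric difference $T\triangle T'$ occurs on it exactly once. There are at least two such colors, by parity. Lemma 1 then gives $\Delta\ge L/(m-1)$, a contradiction. ∎

**Theorem 1 (sphere-packing converse).** *Let $m\ge2$. Every scheme with $M<B(K,m)$ satisfies*

$$D\ge\Big(2+\frac1{m-1}\Big)L,\qquad H(\mathcal R)\ge\Big(1+\frac1{m-1}\Big)L .$$

**Proof.** Choose $v$ so that walks of length $m$ from $v$ end on a side with $M$ vertices. Suppose $\Delta<L/(m-1)$. By Lemma 2, the sets $E(v,T)$ with $|T|\le m$ and $|T|\equiv m\pmod2$ are $B(K,m)$ disjoint nonempty subsets of that side. This is impossible. ∎

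**Remark 1.** For $K=3$ and $m=2$, Theorem 1 says that three queries force $D\ge3L$ and $H(\mathcal R)\ge2L$. This is the converse of [6, Thm. 2].

**Theorem 2 (folded-hypercube scheme).** *Let $s\ge1$, let $n\ge4$ be even, and assume $sn\le K$. For every finite field $\mathbb F_q$ and every $L$, there is a scheme with*

$$U=2(K-1-s),\qquad D=2L+2\Big\lceil\frac L{n-2}\Big\rceil,\qquad H(\mathcal R)=L+2\Big\lceil\frac L{n-2}\Big\rceil .$$

**Proof.** Split each message into $\lceil L/(n-2)\rceil$ pieces of length at most $n-2$. The pieces will use the same queries and independent common randomness. It suffices to handle one piece of length $r-2$, where $3\le r\le n$, with $r-1$ symbols per answer and $r$ random symbols.

*Queries.* Fix $s$ disjoint ordered blocks of $n$ indices in $[K]$. Call two vectors of $\{0,1\}^K$ equivalent if one is obtained from the other by complementing some of the blocks. Since $n$ is even, equivalent vectors have weights of the same parity. There are $2^{K-1-s}$ classes of each parity.

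The user draws a uniform even-weight vector $x$ and sets $y=x\oplus e_k$, where $e_k$ is the $k$-th unit vector. It sends the class of $x$ to database 1 and the class of $y$ to database 2. Each query is uniform for every $k$, which gives (2) and the stated upload.

*Answers.* Let $x^b\in\{0,1\}^r$ consist of the first $r$ bits of block $b$, and let $\mathbf 1$ be the all-ones vector of length $r$. Define binary vectors

$$p(x)=x^1\oplus\cdots\oplus x^s,\qquad
g_j(x)=\begin{cases}x^b\oplus x_j\mathbf 1,& j\text{ lies in block }b,\\ x_j\mathbf 1,& j\text{ lies in no block.}\end{cases}$$

From now on, regard their entries as the elements $0,1$ of $\mathbb F_q$. Put $\chi(x)=\mathbf 1-2p(x)$. Its entries are $\pm1$, so they are nonzero in every characteristic.

Say that $j$ has *position* $i$ if it is the $i$-th index of a block and $i\le r$. Some indices may have no position. Write the piece of message $j$ as a vector $W_j\in\mathbb F_q^r$ by inserting two zeros at fixed entries. If $j$ has a position, one of these zeros is placed there.

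Let $R\in\mathbb F_q^r$ and $R_0\in\mathbb F_q$ be independent and uniform. With $\circ$ denoting the entrywise product, set

$$a(x)=R+R_0\,p(x)+\sum_{j=1}^K g_j(x)\circ W_j. \tag{8}$$

The answer to the class of $x$ is the coset $a(x)+\mathbb F_q\,\chi(x)$. It is described by $r-1$ symbols, using the representative whose last entry is zero.

This answer depends only on the class. Indeed, complementing a block leaves every $g_j$ unchanged and replaces $p$ by $\mathbf 1-p$. It therefore adds $R_0\chi(x)$ to $a(x)$ and negates $\chi(x)$.

*Reliability.* Put $\epsilon=\mathbf 1-2g_k(x)$, a vector of signs known to the user. Suppose that $k$ has position $i$. In passing from $x$ to $y$, the vector $p$ changes only in entry $i$, and each $g_j$ with $j\ne k$ changes at most in entry $i$. The vector $g_k$ changes in every entry except $i$, where $W_k$ is zero. Hence

$$a(y)-a(x)=\epsilon\circ W_k+(\pm R_0+\lambda)\,e_i, \tag{9}$$

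where the sign depends only on $x$, and $\lambda$ depends only on $x$ and $W_{\bar k}$. If $k$ has no position, then only $g_k$ changes, and (9) holds without its last term.

Discard entry $i$ if $k$ has a position. On the remaining entries $\chi(y)=\chi(x)$. So subtracting the two received representatives gives $\epsilon\circ W_k+c\,\chi(x)$ for an unknown scalar $c$. At least one inserted zero of $W_k$ remains, and this entry reveals $c$. The user then recovers $W_k$.

*Database privacy.* Condition on $x$ and all the messages. If $k$ has a position, the pair $(a(x),\,\pm R_0+\lambda)$ is uniform on $\mathbb F_q^{r+1}$. Otherwise, $a(x)$ is uniform on $\mathbb F_q^r$. In both cases, (9) shows that the conditional law of $(a(x),a(y))$ depends on the messages only through $W_k$. The answers are functions of this pair and $x$, so (3) holds.

*Common randomness.* Replacing $(R,R_0)$ by $(R+c\mathbf 1,\,R_0-2c)$ adds $c\,\chi(x)$ to every $a(x)$, and so changes no answer. Choose $c$ to make the last entry of $R$ zero. The other $r$ symbols remain independent and uniform, and only these need to be shared. ∎

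**Example 1.** Take $q=2$, $K=n=r=6$ and $s=1$. Each database has 16 queries, and $L=4$. Entry $i$ of (8) is

$$R_i+R_0x_i+\sum_j(x_i+x_j)W_{j,i}.$$

The database sends this six-bit vector up to complementation, which takes five bits. Flipping $x_k$ changes entry $i\ne k$ by $W_{k,i}$. All interference from other messages falls in entry $k$, where $R_0$ masks it. Thus $(U,D)=(8,10)$, compared with $(10,8)$ for the capacity-achieving scheme.

## IV. Exact Download Cost at $U=2(K-2)$

Let $D^*(K,U,L)$ be the least download among schemes with upload at most $U$. Recall that $\kappa=2\lfloor K/2\rfloor$. Since $\lfloor K/2\rfloor\ge(K-1)/2$, we have $B(K,\lfloor K/2\rfloor)>2^{K-2}$. The range of uploads in the next theorem is therefore nonempty.

**Theorem 3.** *Let $K\ge4$ and $2(K-2)\le U<2\log_2B(K,\lfloor K/2\rfloor)$. For every finite field and every $L$,*

$$2L+\frac{2L}{\kappa-2}\ \le\ D^*(K,U,L)\ \le\ 2L+2\Big\lceil\frac L{\kappa-2}\Big\rceil .$$

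*If $\kappa-2$ divides $L$, the two bounds coincide. In that case the least possible common randomness is $(1+\frac2{\kappa-2})L$, and a single scheme attains both optima.*

**Proof.** For the converse, $M\le2^{U/2}<B(K,\kappa/2)$, so Theorem 1 applies with $m=\kappa/2$. For achievability, use Theorem 2 with $s=1$ and $n=\kappa$. ∎

Because $D$ is an integer, the scheme is within one symbol of optimal for every $L$.

**Corollary 1.** *For even $K\ge4$ and $L$ divisible by $K-2$, the pair $\big(2(K-2),\ (2+\frac2{K-2})L\big)$ is a corner point of the region: the optimal download is constant on an interval of uploads starting there, and no smaller upload attains it.*

**Proof.** Theorem 3 gives the interval. A smaller upload implies $M<2^{K-2}=B(K,K/2-1)$. For $K\ge6$, Theorem 1 then gives $D\ge(2+\frac2{K-4})L$.

For $K=4$, a smaller upload is infeasible. By (4), no pair of queries carries two colors, so every vertex has at least $K$ neighbors and $M\ge K$. ∎

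For four messages, one further observation completes the region.

**Theorem 4.** *Let $K=4$ and let $L$ be even. A scheme with upload at most $U$ and download at most $D$ exists if and only if*

$$(U\ge4\ \text{and}\ D\ge3L)\qquad\text{or}\qquad(U\ge6\ \text{and}\ D\ge2L).$$

*The least common randomness is $2L$ for $4\le U<6$, and $L$ for $U\ge6$.*

**Proof.** We begin with the converse. We have seen that $M\ge4$, so $U\ge4$, and (7) gives $\Delta\ge0$. It remains to show that $M\le7$ forces $\Delta\ge L$. Since $B(4,2)=7$, Theorem 1 covers $M\le6$.

Suppose that $M=7$ and $\Delta<L$, and let $v$ lie on a side with seven vertices. By Lemma 2, the set $E(v,\emptyset)=\{v\}$ and the six sets $E(v,\{i,j\})$ are disjoint, so each is a singleton. The relation $u\in E(v,\{1,2\})$ is symmetric in $u$ and $v$. It therefore pairs up the seven vertices, which is impossible.

Theorem 2 achieves $(4,3L)$ with common randomness $2L$; this point also follows from [7]. For $(6,2L)$, send a uniform even-weight $x\in\{0,1\}^4$ and $x\oplus e_k$, and answer a query $x$ with $R+\sum_jx_jW_j$ for a uniform $R\in\mathbb F_q^L$. ∎

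The first cases are listed below, for $L$ divisible by $\kappa-2$.

| $K$ | Queries per database for which the values are proved optimal | $D/L$ | $H(\mathcal R)/L$ |
|---|---|---|---|
| 4 | 4 to 7 | $3$ | $2$ |
| 5 | 8 to 10 | $3$ | $2$ |
| 6 | 16 to 25 | $5/2$ | $3/2$ |
| 7 | 32 to 41 | $5/2$ | $3/2$ |
| 8 | 64 to 98 | $7/3$ | $4/3$ |

**Remark 2.** The excess download in Theorem 3 is caused by hiding the undesired messages *jointly*. Let $K\ge4$ be even and $q$ odd. Use the queries of Theorem 2 with one block of size $K$, and answer the class of $x$ with $\sum_j(-1)^{x_j+x_1}W_j$. The user learns exactly $W_k$ and one signed sum of the other $K-1$ messages. Each undesired message is individually independent of this view, and $D=2L$.

The security condition for conditional disclosure of multiple secrets in [6] is stated for one secret at a time, so this scheme satisfies it. By Theorem 3, no SPIR scheme has these costs. The equivalence in [6, Thm. 1] should therefore be read with joint security.

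## V. The Region on Either Side of $U=2(K-2)$

When $M$ is very close to $2^{K-1}$, Theorem 1 loses a factor of about two in $D-2L$. The next theorem recovers that factor asymptotically.

**Theorem 5.** *For $K\ge4$, every scheme with $M<2^{K-1}$ satisfies*

$$\Delta>\frac{2L}{K+\sqrt{2K\ln(4K+2)}} .$$

**Proof.** Set

$$m=\Big\lceil\tfrac{K-1}2+\sqrt{\tfrac{K-1}2\ln(4K+2)}\Big\rceil,\qquad \tau=2^{K-1}-B(K,m-1).$$

Hoeffding's inequality [15] gives $\tau\le2^{K-1}/(4K+2)$. It suffices to derive a contradiction from $\Delta<L/(m-1)$.

Fix a side with $M$ vertices. For each vertex $u$, let $\mathcal P_u$ be the family of the $2^{K-1}$ sets $T$ for which $E(u,T)$ lies on that side. Call $T\in\mathcal P_u$ *good for $u$* if $|T|\le m$ and $E(u,T)$ is a singleton.

At least $2^{K-1}-\tau$ members of $\mathcal P_u$ have size at most $m$. By Lemma 2, their endpoint sets are disjoint. Since $M<2^{K-1}$, fewer than $\tau$ of these endpoint sets have two or more elements. Hence fewer than $2\tau$ members of $\mathcal P_u$ are not good for $u$.

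Take $v$ on the chosen side. There are $2^{K-1}>M$ sets of even size, so $E(v,Y)$ and $E(v,Y')$ intersect for two distinct even sets $Y,Y'$. This gives a closed walk

$$v=u_0,u_1,\dots,u_\ell=v,\qquad \ell\le2K,$$

with colors $k_1,\dots,k_\ell$, on which exactly the colors in $Y\triangle Y'$ occur an odd number of times.

For $T_0\in\mathcal P_v$, define $T_i=T_{i-1}\triangle\{k_i\}$. Each map $T_0\mapsto T_i$ is a bijection from $\mathcal P_v$ to $\mathcal P_{u_i}$. Since $(2K+1)\cdot2\tau\le2^{K-1}$, we can choose $T_0$ so that $T_i$ is good for $u_i$ for every $i=0,\dots,\ell$.

If $k_i\in T_{i-1}$, prepending the edge $u_{i-1}u_i$ to a walk shows that $E(u_i,T_i)\subseteq E(u_{i-1},T_{i-1})$. If $k_i\notin T_{i-1}$, the reverse inclusion holds for the same reason. Both sets are singletons, so they are equal.

It follows that $E(v,T_0)=E(v,T_\ell)$. But $T_\ell=T_0\triangle Y\triangle Y'\ne T_0$, and the two sets have sizes of equal parity, both at most $m$. This contradicts Lemma 2. ∎

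Below $U=2(K-2)$, three or more short walks can share an endpoint. This yields a stronger converse.

**Theorem 6.** *Let $m\ge1$ and $t\ge2$. Every scheme with $(t-1)M<B(K,m)$ satisfies*

$$D-2L\ge\frac{(t-1)L}{1+t\lfloor m/2\rfloor}.$$

**Proof.** For each vertex and color, fix one incident edge of that color. A vertex $u$ and a set $T$ then determine a walk that takes the colors of $T$ in increasing order. By the pigeonhole principle, there are vertices $v,z$ and $t$ distinct sets of size at most $m$ whose walks from $v$ all end at $z$.

For $1\le j\le K+1$, put $O_j(u)=I(X_u;X_z\mid W_{j:K})$, where $W_{j:K}=(W_j,\dots,W_K)$. By (5), for $j\le K$,

$$O_j(u)-O_{j+1}(u)=L-H(W_j\mid X_u,X_z,W_{j+1:K})\ge0.$$

If $uu'$ has color $j$, then $W_j$ is determined by $(X_u,X_{u'})$. The last entropy is therefore at most

$$H(X_{u'}\mid X_z,W_{j+1:K})=h_{u'}-O_{j+1}(u').$$

Thus

$$O_j(u)\ge O_{j+1}(u)+O_{j+1}(u')-(h_{u'}-L). \tag{10}$$

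Let $c(u,T)$ be the sum of $h_w-L\ge0$ over the vertices $w$ that the walk for $(u,T)$ visits after its start. We claim that every family $\mathcal T$ of subsets of $\{j,\dots,K\}$ whose walks from $u$ end at $z$ satisfies

$$O_j(u)\ge\sum_{T\in\mathcal T}\big(h_z-c(u,T)\big). \tag{11}$$

We use downward induction on $j$. An empty family is trivial. For $j=K+1$, a nonempty family is $\{\emptyset\}$, so $u=z$ and both sides equal $h_z$.

For the inductive step, if no member contains $j$, use $O_j(u)\ge O_{j+1}(u)$. Otherwise, use (10). Apply the induction hypothesis at $u$ to the members avoiding $j$, and at $u'$ to the other members with $j$ deleted. The nonnegative term $h_{u'}-L$ is subtracted once in (10) and at least once in (11). This proves the claim.

Now take $j=1$ and the $t$ walks from $v$ to $z$. The interior vertices of each walk split into at most $\lfloor m/2\rfloor$ groups, each a single vertex or an adjacent pair. By (4) and $h_w\ge L$, each group contributes at most $D-2L$ to $c(v,T)$. The final vertex of a nonempty walk contributes $h_z-L$. Every summand in (11) is therefore at least $L-\lfloor m/2\rfloor(D-2L)$, and

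$$D-L\ \ge\ h_v\ \ge\ O_1(v)\ \ge\ tL-t\lfloor m/2\rfloor(D-2L).$$

Rearranging gives the theorem. ∎

**Corollary 2.** *Let $\gamma(K,U)=\inf_L D^*(K,U,L)/L-2$. Fix $\varepsilon>0$. As $K\to\infty$, uniformly in $U$ and in the field,*

$$K\gamma(K,U)=2+o(1)\qquad\text{for }\ 2(K-2)\le U<2(K-1),$$

$$\tfrac83-o(1)\le K\gamma(K,U)\le4+o(1)\qquad\text{for }\ 2(K-3)\le U\le2(K-2)-\varepsilon .$$

**Proof.** The first lower bound is Theorem 5. For the second, take $t=3$ and $m=\lceil K/2+\sqrt{K\ln K}\rceil$ in Theorem 6. Its hypothesis holds for large $K$, because $2M\le2^{K-1-\varepsilon/2}$ while $B(K,m)=(1-o(1))2^{K-1}$.

The upper bounds follow from Theorem 2 with $(s,n)=(1,\kappa)$ and $(s,n)=(2,\,2\lfloor K/4\rfloor)$, respectively. ∎

Two gaps remain. For $K\ge5$ and $2\log_2B(K,\lfloor K/2\rfloor)\le U<2(K-1)$, we have determined $\gamma(K,U)$ only asymptotically. In the second range of Corollary 2, we have not determined the constant between $8/3$ and $4$.

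## References

[1] Y. Gertner, Y. Ishai, E. Kushilevitz and T. Malkin, "Protecting data privacy in private information retrieval schemes," *J. Comput. Syst. Sci.*, 2000.

[2] H. Sun and S. A. Jafar, "The capacity of symmetric private information retrieval," arXiv:1606.08828.

[3] Y. Zhou, Q. Wang, H. Sun and S. Fu, "The minimum upload cost of symmetric private information retrieval," *IEEE ISIT*, 2020.

[4] C. Tian, H. Sun and J. Chen, "Capacity-achieving private information retrieval codes with optimal message size and upload cost," arXiv:1808.07536.

[5] Z. Wang, K. Banawan and S. Ulukus, "Private set intersection: A multi-message symmetric private information retrieval perspective," arXiv:1912.13501.

[6] Z. Wang and S. Ulukus, "Communication cost of two-database symmetric private information retrieval: A conditional disclosure of multiple secrets perspective," arXiv:2201.12327.

[7] Z. Wang and S. Ulukus, "Digital blind box: Random symmetric private information retrieval," arXiv:2205.07828.

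[8] Z. Dvir and S. Gopi, "2-server PIR with sub-polynomial communication," arXiv:1407.6692.

[9] M. Ball, V. Podolskii and M. Prior, "Quasipolynomial-size private simultaneous messages, improved PIR and LDC," arXiv:2612.15483.

[10] Z. Li and H. Sun, "Conditional disclosure of secrets: A noise and signal alignment approach," arXiv:2002.05691.

[11] Z. Li and H. Sun, "On the linear capacity of conditional disclosure of secrets," arXiv:2106.04483.

[12] V. A. Rokhlin, "Lectures on the entropy theory of measure-preserving transformations," *Russian Math. Surveys*, 1967.

[13] O. Goldreich, H. Karloff, L. J. Schulman and L. Trevisan, "Lower bounds for linear locally decodable codes and private information retrieval," *Comput. Complexity*, 2006.

[14] M. Blum, M. Luby and R. Rubinfeld, "Self-testing/correcting with applications to numerical problems," *J. Comput. Syst. Sci.*, 1993.

[15] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, 1963.
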